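# Federated Meta-Learning without Bounded Gradients: Global Convergence and a Tight Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated meta-learning (FedML) lets edge nodes train a shared initialization by taking several local meta-gradient steps between communications. Its convergence theorem, due to Lin, Yang and Zhang, assumes strongly convex losses with bounded gradients, and its error term grows exponentially with the number of local steps. We remove the gradient bound. The meta-objective can then be nonconvex with unbounded curvature, yet we prove that FedML with constant step sizes approaches the global minimum value at a linear rate from every initialization, up to an explicit error floor. Below a threshold on the adaptation rate, we determine the worst-case floor up to a universal constant, for every number of local steps. We also show that the threshold is correct up to a constant factor: above it, accurate minimization takes exponentially many queries for every algorithm.

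## I. Introduction

An edge device facing a new task usually has little data and little time. Lin, Yang and Zhang [1] proposed that a group of source nodes prepare for this by training a model-agnostic meta-learning (MAML) initialization [2]. In their algorithm, FedML, each node takes $T_0$ gradient steps on its own meta-objective, and a platform then averages the models. Their main result [1, Theorem 2] bounds the optimality gap by a geometrically decaying term plus an error floor.

That result has two limitations. First, the floor is exponential in $T_0$. Second, the losses are assumed to be strongly convex with gradients bounded by a constant $B$ on all of $\mathbb R^d$, and no function has both properties.

The bound $B$ is essential to their argument, because it makes the meta-objective convex and smooth. For the single task $L(x)=x^2+\cos x$ and any adaptation rate $\alpha\in(0,1/6]$, the second derivative of $L(x-\alpha L'(x))$ is unbounded above and below. This raises the question: *does FedML still approach the global optimum without a gradient bound, and how close does it get?*

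Let $\mu$ and $H$ bound the curvature of the losses, and let $\rho$ be the Lipschitz constant of their Hessians. Let $\delta$ and $\sigma$ measure gradient and Hessian dissimilarity, let $\beta$ be the meta learning rate, and put $\tau=\min\{\beta(T_0-1),1/\mu\}$. Our contributions are the following.

- We prove a global last-iterate guarantee for all $\alpha,\beta\le 1/(2H)$ and all $T_0$, with no gradient bound (Theorem 1).
- When $\alpha\rho$ times the largest gradient dissimilarity is at most $\mu/1000$, we show that FedML has a unique limit, whose optimality gap is at most a constant times
$$\min\Big\{\tau\delta^2,\ H\tau^2\delta^2,\ \frac{\tau^2\delta^2}{\mu}\big(\sigma+\rho\delta(\alpha+\tau)\big)^2\Big\}$$
(Theorem 2). A matching lower bound holds throughout this range once $H/\mu$ exceeds a universal constant (Theorem 3).
- When $\alpha\rho\delta/\mu$ exceeds a universal constant, we show that a positive error is unavoidable for every algorithm making subexponentially many queries (Theorem 4).

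## II. Related Work

Convexity of the MAML objective under a gradient bound was obtained by Finn et al. [3]. It underlies [1] and the bounded-domain analysis of Fallah et al. [4]. On a bounded domain, $B$ grows with the diameter, so the admissible $\alpha$ shrinks as the domain grows. Fallah et al. [5] and Ji et al. [6] avoid a gradient bound for centralized MAML, and prove approximate stationarity using gradient-dependent step sizes. The analysis of Per-FedAvg [7] allows local steps, but assumes bounded gradients and also concerns stationarity. Molybog and Lavaei [8] study when benign task landscapes pass to the MAML objective. Mishchenko et al. [9] avoid its nonconvexity by using Moreau envelopes instead. We know of no earlier global guarantee for FedML on general strongly convex losses without a gradient bound.

For $\alpha=0$, FedML is local gradient descent, and each of our three expressions has a precedent there. The term $H\tau^2\delta^2$ is the usual drift term [10], [11]. The refinement through $\sigma$ and $\rho$ is due to Zindari et al. [12] and Patel et al. [13], and is developed under weaker first-order similarity in [14]. Our Lemma 2 adapts their cancellation argument. The term $\tau\delta^2$ corresponds to the single-machine comparison of [15], which also gives nearly matching lower bounds for general convex objectives.

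The limit of local gradient descent has also been studied directly. Charles and Konečný [16] treat quadratics, Mangold et al. [17] give a small-step expansion, and Wang [18] finds the exact worst-case bias for quadratics without Hessian similarity. All these results need convex, smooth local objectives, so they do not cover our setting when $\alpha>0$.

We use several classical ideas. Treating a convex function of a smooth map as weakly convex is standard in composite optimization [19]. We use the Łojasiewicz bound on the length of a gradient flow, as in [20]. Weighting a distance by a Lyapunov function comes from the theory of Markov chains [21], and the hidden bump in Theorem 4 follows Nemirovski and Yudin [22].

## III. Federated Meta-Learning

### A. Problem Formulation

Each node $i$ in a finite set $\mathcal S$ has a twice continuously differentiable loss $L_i:\mathbb R^d\to\mathbb R$ and a weight $\omega_i>0$, with $\sum_i\omega_i=1$. For a family indexed by the nodes, write
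$$\mathbb E a_i=\sum_i\omega_i a_i,\qquad \|a_i\|_\omega=(\mathbb E\|a_i\|^2)^{1/2}.$$
Matrix norms are operator norms. Let $L=\mathbb EL_i$ and $\phi_i(\theta)=\theta-\alpha\nabla L_i(\theta)$. The goal is to minimize
$$G=\mathbb E G_i,\qquad G_i=L_i\circ\phi_i. \tag{1}$$
As in the convergence analysis of [1], derivatives are exact, and the same $L_i$ is used for adaptation and evaluation. We denote the two optimality gaps by
$$W=G-\inf G,\qquad V=L-\inf L.$$

### B. The FedML Algorithm

A local update applies the map $\mathcal T_i(\theta)=\theta-\beta\nabla G_i(\theta)$. All nodes start at $\theta^0$. After every $T_0$ updates, their models are replaced by the weighted average. One round therefore applies $\Phi=\mathbb E\,\mathcal T_i^{T_0}$.

Let $\theta_i^t$ be the model of node $i$ at time $t$, after any aggregation at that time. Put $\theta^t=\mathbb E\theta_i^t$ and $U_t=\|\theta_i^t-\theta^t\|_\omega$. Then
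$$\theta^{t+1}=\theta^t-\beta\,\mathbb E\nabla G_i(\theta_i^t). \tag{2}$$
The output is $\theta^T$, where $T$ is a multiple of $T_0$.

## IV. Performance Analysis

We first bound the error of FedML and then show that the resulting floor is attained. The letters $C,c$ denote positive universal constants that may change between occurrences.

### A. Convergence Analysis

The following assumptions hold on $\mathbb R^d$ for every node.

**Assumption 1.** $\mu I\preceq\nabla^2L_i\preceq HI$, where $\mu>0$.

**Assumption 2.** $\nabla^2L_i$ is $\rho$-Lipschitz, where $\rho>0$.

**Assumption 3.** $\|\nabla L_i-\nabla L\|\le\delta_i$ and $\|\nabla^2L_i-\nabla^2L\|\le\sigma_i$, where $\delta_i>0$.

These are the assumptions of [1] with the gradient bound deleted. Set $\delta=\|\delta_i\|_\omega$, $\sigma=\|\sigma_i\|_\omega$ and $\bar\delta=\max_i\delta_i$. We use root mean squares where [1] uses means. The two agree when the nodes share common bounds.

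We may assume $\sigma_i\le\min\{H,2\sqrt{\rho\delta_i}\}$. Indeed, a central difference of $\nabla L_i-\nabla L$ with step $t$ gives $\|\nabla^2L_i-\nabla^2L\|\le\delta_i/t+\rho t$ for every $t>0$.

Throughout, Assumptions 1–3 are in force and
$$0\le\alpha\le\frac1{2H},\qquad 0<\beta\le\frac1{2H},\qquad q=1-\frac{\beta\mu}{128},\qquad \tau=\min\Big\{\beta(T_0-1),\frac1\mu\Big\}. \tag{3}$$

*Landscape of the Meta-Objective:* Let $\mathcal A$ be the convex set of symmetric matrices with spectrum in $[1/2,1]$. Define
$$z=(I-\alpha\nabla^2L)^{-1}\nabla G,\qquad 
\nu=\begin{cases}0,&\alpha\rho\delta\le\mu/16,\\ \alpha\sigma\delta,&\text{otherwise.}\end{cases}$$
The first lemma replaces strong convexity and smoothness. It differs from them in allowing the linear term to be multiplied by a matrix from $\mathcal A$.

**Lemma 1.** *For all $\theta,h$ there is $P\in\mathcal A$ such that*
$$\frac\mu{16}\|h\|^2-5\nu\|h\|\le G(\theta+h)-G(\theta)-\langle Pz(\theta),h\rangle\le\frac{9H}{16}\|h\|^2+5\nu\|h\|. \tag{4}$$
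*Consequently, $G$ has a minimizer $\theta^\star$, and*
$$W\le\frac8\mu\big(\|z\|^2+25\nu^2\big). \tag{5}$$
*If $\nu=0$, then $\theta^\star$ is the only stationary point and $W(\theta)\ge\frac\mu{16}\|\theta-\theta^\star\|^2$.*

*Effect of Disagreement among Nodes:* Define
$$\psi(U)=\sigma U+(U+\alpha\delta)\min\{H,\rho U\},\qquad \psi_0=\psi(\alpha\delta)\le\tfrac32\delta.$$

**Lemma 2.** *Let $\theta=\mathbb E\theta_i$ and $U=\|\theta_i-\theta\|_\omega$. Then $\mathbb E\nabla G_i(\theta_i)=Pz(\theta)+e$ for some $P\in\mathcal A$ and some $e$ with $\|e\|\le3\psi(U)$.*

The error $e$ does not depend on the size of the gradients, since that dependence is absorbed by $P$. This yields descent inequalities for both $W$ and $V$. The latter is useful because it is convex and so behaves well under aggregation.

**Lemma 3.** *We have $W\le C(V+\psi_0^2/\mu)$ and $V\le C(W+\psi_0^2/\mu)$. Moreover,*
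$$V(\mathcal T_i\theta)\le V(\theta)-\tfrac\beta8\|\nabla L(\theta)\|^2+10\beta\delta_i^2, \tag{6}$$
$$W(\theta^{t+1})\le qW(\theta^t)-\tfrac\beta{16}\|z(\theta^t)\|^2+C\beta\big(\psi(U_t)^2+\nu^2\big), \tag{7}$$
$$V(\theta^{t+1})\le qV(\theta^t)+C\beta\big(\psi(U_t)^2+\psi_0^2\big). \tag{8}$$

*Global Convergence:* The first theorem needs no relation between $\alpha$ and $\rho$.

**Theorem 1.** *Let $\mathcal E=\sigma\tau+(\alpha+\tau)\min\{H,\rho\delta\tau\}$. For every $\theta^0$ and $T_0$,*
$$W(\theta^T)\le Cq^TW(\theta^0)+\frac C\mu\big(\delta^2\min\{1,\mathcal E\}^2+\nu^2\big). \tag{9}$$

Our main theorem sharpens the floor to
$$\mathcal F=\min\Big\{\tau\delta^2,\ H\tau^2\delta^2,\ \frac{\tau^2\delta^2}{\mu}\big(\sigma+\rho\delta(\alpha+\tau)\big)^2\Big\}. \tag{10}$$

**Theorem 2.** *Suppose $\alpha\rho\bar\delta\le\mu/1000$. For every $T_0$, the map $\Phi$ has a unique fixed point $\theta^\infty$. From every $\theta^0$, the outputs $\theta^T$ converge to $\theta^\infty$, and*
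$$W(\theta^T)\le C\,\frac H\mu\,q^T\Big(W(\theta^0)+\frac{\delta^2}\mu\Big)+C\mathcal F. \tag{11}$$

To compare with [1, Theorem 2], take common bounds $\delta_i=\delta$. That theorem requires $\alpha\le\mu/(2\mu H+\rho B)$. Its floor is at least of order $(H/\mu)B\delta\tau$ and grows exponentially in $T_0$. Up to constants, Theorem 2 replaces $B$ by $\delta$ in the condition on $\alpha$. Its floor is quadratic in $\tau$ for short rounds and never exceeds $C\delta^2/\mu$. Our range of $\beta$ is smaller by a constant factor.

When $T_0=1$ we have $U_t=0$, and (7) gives exact convergence.

**Corollary 1.** *If $T_0=1$ and $\alpha\rho\delta\le\mu/16$, then $W(\theta^T)\le q^TW(\theta^0)$ for every $\theta^0$.*

### B. Tightness of the Error Floor

**Theorem 3.** *There are universal constants $K,c>0$ with the following property. Let $H\ge K\mu$, $\sigma^2\le4\rho\delta$ and $\alpha\rho\delta\le\mu/1000$, let the step sizes satisfy (3), and let $T_0\ge1$. Then there are two equally weighted losses on $\mathbb R^2$, satisfying Assumptions 1–3 with $\delta_i=\delta$ and $\sigma_i=\sigma$, for which $W(\theta^\infty)\ge c\mathcal F$.*

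By Theorem 2, this error is incurred in the limit from every initialization. In particular, the adaptation step acts as an additional Hessian dissimilarity of size $\alpha\rho\delta$. If all nodes have the same Hessian, the worst-case floor as $\tau\to0$ has order $\tau^4$ for $\alpha=0$, but order $\tau^2$ for fixed $\alpha>0$.

## V. Limits of Meta-Learning at Larger Adaptation Rates

Corollary 1 reaches any accuracy at a rate independent of the dimension. No algorithm can do so once $\alpha\rho\delta/\mu$ is large. Here a *query* returns the values and all derivatives of all losses at a chosen point.

**Theorem 4.** *There are universal constants $C,c>0$ with the following property. Let $H\ge4\mu$, $\sigma>0$, $\alpha\le1/(2H)$ and $\alpha\rho\delta\ge C\mu$. For every randomized algorithm making at most $M$ queries, there are two equally weighted losses on $\mathbb R^d$, satisfying Assumptions 1–3 with $\delta_i=\delta$ and $\sigma_i=\sigma$, on which its output $\hat\theta$ satisfies*
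$$W(\hat\theta)\ge c\,\frac{\alpha^2\delta^2\min\{\sigma,\mu\}^2}{\mu}$$
*with probability at least $1-(M+1)e^{-3d/8}$.*

Thus the threshold in Corollary 1 is optimal up to a constant. When $\sigma\le\mu$, the lower bound also matches the term $\nu^2/\mu$ in Theorem 1.

## VI. Conclusion

FedML converges globally on similar strongly convex tasks, up to an error floor, even though its objective need not be convex or smooth. Below the threshold $\alpha\rho\bar\delta\asymp\mu$, the worst-case floor is (10). Above it, accurate minimization is intractable in the query model. We have not determined the numerical threshold, or the sharp dependence on $T_0$ above it. Stochastic gradients and distinct adaptation and evaluation losses are also left open.

## Appendix A. Proof of Lemma 1

Put $A_i=I-\alpha\nabla^2L_i\in\mathcal A$ and $g_i=\nabla L_i\circ\phi_i$. Let $A=\mathbb EA_i$, $g=\mathbb Eg_i$ and $\phi=\mathbb E\phi_i$. Each $g_i$ is $H$-Lipschitz. The chain rule, and integration of the Hessian along the adaptation step, give
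$$\nabla G_i=A_ig_i,\qquad g_i=\tilde A_i\nabla L_i,\qquad \nabla L\circ\phi=\tilde A\nabla L, \tag{12}$$
with $\tilde A_i(\theta),\tilde A(\theta)\in\mathcal A$. In particular, $\|\nabla G_i\|\le\|g_i\|\le\|\nabla L\|+\delta_i$. Below, functions without an argument are evaluated at $\theta$.

Let $\bar A_i=\int_0^1A_i(\theta+sh)\,ds$. Then $\phi_i(\theta+h)-\phi_i(\theta)=\bar A_ih$, and $\bar A_i$ is within $\alpha\rho\|h\|/2$ of both $A_i(\theta)$ and $A_i(\theta+h)$. Assumption 1 gives
$$\tfrac\mu8\|h\|^2\le G_i(\theta+h)-G_i(\theta)-\langle\bar A_ig_i,h\rangle\le\tfrac H2\|h\|^2. \tag{13}$$

Since $\|g_i-\nabla L(\phi)\|\le(1+\alpha H)\delta_i$, we have $\|g_i-g\|_\omega\le\frac32\delta$. Also,
$$A(z-g)=\mathbb E(A_i-A)(g_i-g)=\mathbb E(A_i-\tfrac34I)(g_i-g).$$
Using $\|g_i-z\|_\omega^2=\|g_i-g\|_\omega^2+\|g-z\|^2$, we obtain
$$\|z-g\|\le3\delta\min\{\alpha\sigma,\tfrac14\},\qquad \|g_i-z\|_\omega\le2\delta. \tag{14}$$
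The definition of $z$ gives $\mathbb EA_i(g_i-z)=0$. Hence, for any $P_i\in\mathcal A$ with mean $P$,
$$\mathbb EP_ig_i-Pz=\mathbb E(P_i-A_i)(g_i-z)=\mathbb E(P_i-P)(g_i-g)+P(g-z). \tag{15}$$

Take $P_i=\bar A_i$. The two expressions in (15) bound the norm of this vector by $\alpha\rho\delta\|h\|$ and by $5\alpha\sigma\delta$, respectively. Its inner product with $h$ is therefore at most $\frac\mu{16}\|h\|^2+5\nu\|h\|$ in absolute value. Averaging (13) proves (4).

The lower bound in (4) shows that $G$ is coercive. Minimizing over $h$ gives $W\le\frac4\mu(\|z\|+5\nu)^2$, which implies (5). When $\nu=0$, applying (4) at $\theta^\star$ gives quadratic growth, and (5) shows that every stationary point is a minimizer. ∎

## Appendix B. Proof of Lemma 2

Put $u_i=\theta_i-\theta$ and $P_i=A_i(\theta_i)$. Then
$$\mathbb E\nabla G_i(\theta_i)=\mathbb EP_ig_i(\theta)+\mathbb EP_iQ_i\bar A_iu_i,$$
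where $\bar A_i$ is formed with $h=u_i$, and $Q_i$ is the average of $\nabla^2L_i$ between $\phi_i(\theta)$ and $\phi_i(\theta_i)$. Write $m=\min\{H,\rho U\}$. By (14) and (15), the first term is within $2\alpha\delta m$ of $(\mathbb EP_i)z$.

For the second term, $P_i$ and $\bar A_i$ are both within $\alpha(\sigma_i+\rho\|u_i\|)$ of $A$. Also, $Q_i$ is within $\sigma_i+\rho(\alpha\delta_i+\|u_i\|)$ of $\nabla^2L(\phi)$. Therefore
$$\|P_iQ_i\bar A_i-A\nabla^2L(\phi)A\|\le2\sigma_i+2\rho\|u_i\|+\alpha\rho\delta_i.$$
Since $\mathbb Eu_i=0$ and $\|P_iQ_i\bar A_i\|\le H$, the second term has norm at most
$$U\min\{H,\,2\sigma+2\rho U+\alpha\rho\delta\}\le2\sigma U+(2U+\alpha\delta)m.$$
The two errors sum to at most $3\psi(U)$. ∎

## Appendix C. Proof of Lemma 3

We first show that, for $P,P'\in\mathcal A$,
$$\langle Px,P'x\rangle\ge\tfrac14\|P'x\|^2+\tfrac3{16}\|x\|^2. \tag{16}$$
Let $\|x\|=1$ and $y=P'x$. The relation $(P'-\frac12I)(P'-I)\preceq0$ gives $\frac34\langle x,y\rangle\ge\frac12\|y\|^2+\frac14$. Since $\|P-\frac34I\|\le\frac14$,
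$$\langle Px,y\rangle\ge\tfrac14\|y\|^2+\tfrac14(\|y\|^2-\|y\|+1),$$
and (16) follows.

*Descent for $W$.* Let $v=P'z+e$ with $P'\in\mathcal A$. By (4),
$$W(\theta-\beta v)\le W(\theta)-\beta\big(\langle Pz,v\rangle-\tfrac9{32}\|v\|^2-5\nu\|v\|\big).$$
By (16), the terms in parentheses that involve neither $e$ nor $\nu$ sum to at least $\frac5{32}\|z\|^2$. Young's inequality then gives
$$W(\theta-\beta v)\le W(\theta)-\tfrac\beta8\|z\|^2+C\beta(\|e\|^2+\nu^2). \tag{17}$$
Combining (2), Lemma 2 and (17), and applying (5) to half of the negative term, proves (7).

*Descent for $V$.* Let $x=\nabla L(\theta)$ and $v=PP'x+e$ with $P,P'\in\mathcal A$. By (16) and $\|PP'x\|\le\|P'x\|$,
$$\langle x,v\rangle-\tfrac14\|v\|^2\ge\tfrac3{16}\|x\|^2-\tfrac32\|x\|\|e\|-\tfrac14\|e\|^2\ge\tfrac18\|x\|^2-10\|e\|^2.$$
Smoothness of $L$ gives $V(\theta-\beta v)\le V(\theta)-\frac\beta8\|x\|^2+10\beta\|e\|^2$. By (12), this applies to $v=\nabla G_i$ with $\|e\|\le\delta_i$, proving (6).

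Let $\tilde Q_i$ be the average of $\nabla^2L_i$ between $\phi$ and $\phi_i$. Then
$$g-\nabla L(\phi)=\mathbb E(\tilde Q_i-\nabla^2L(\phi))(\phi_i-\phi),$$
which has norm at most $\alpha\delta(\sigma+\min\{H,\alpha\rho\delta\})\le\psi_0$. With (12) and (14), this yields
$$\|z-\tilde A\nabla L\|\le4\psi_0. \tag{18}$$
The direction in (2) is thus $P\tilde A\nabla L+e$ with $\|e\|\le3\psi(U_t)+4\psi_0$. Since $\|\nabla L\|^2\ge2\mu V$, we obtain (8).

*Comparison.* Follow the gradient flow of $L$ from $\theta$ to the minimizer $\theta_L$ of $L$. Along it, $\int\|\nabla L\|^2dt=V(\theta)$. Also, $-\frac{d}{dt}\sqrt V\ge\sqrt{\mu/2}\,\|\nabla L\|$, so $\int\|\nabla L\|\,dt\le\sqrt{2V(\theta)/\mu}$.

We have $G(\theta)-G(\theta_L)=\int\langle Az,\nabla L\rangle\,dt$. Therefore (16), (18) and Young's inequality give
$$\tfrac18V(\theta)-C\psi_0^2/\mu\le G(\theta)-G(\theta_L)\le2V(\theta)+C\psi_0^2/\mu.$$
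Taking $\theta=\theta^\star$ shows that $0\le W(\theta_L)\le C\psi_0^2/\mu$. Both comparisons follow. ∎

## Appendix D. Proof of Theorem 1

For $T_0=1$, the claim follows from (7), so assume $T_0\ge2$. Note that $\psi(\tau\delta)=\delta\mathcal E$ and that $\psi(kU)\le k^2\psi(U)$ for $k\ge1$.

By (6), $V(\mathcal T_i\theta)\le(1-\beta\mu/4)V(\theta)+10\beta\delta_i^2$. By convexity, aggregation does not increase $\mathbb EV(\theta_i^t)$. Hence, for all $t$,
$$V(\theta^t)\le\mathbb EV(\theta_i^t)\le q^tV(\theta^0)+40\delta^2/\mu. \tag{19}$$
When $\tau=\beta(T_0-1)$, we also have $\beta T_0\le2\tau$ and $q^{T_0}\ge1/2$. Let $c_1\le1/2$ be a small universal constant, fixed in Case 1.

*Case 1: $\mathcal E+H\tau\le c_1$.* Here $\tau=\beta(T_0-1)$. Consider one round, indexed from time $0$, and put
$$U=\max_{t<T_0}U_t,\qquad Z=\beta\sum_{t<T_0}\|z(\theta^t)\|^2.$$
By (14), $\|g_i(\theta_i^t)\|_\omega\le\|z(\theta^t)\|+2\delta+HU$. Since $U_t\le\|\theta_i^t-\theta^0\|_\omega$, summing the updates gives $U\le\sqrt{\tau Z}+2\tau\delta+H\tau U$. Thus $U\le2\sqrt{\tau Z}+4\tau\delta$.

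If $Z\le\tau\delta^2$, then $\psi(U)\le36\delta\mathcal E$. Otherwise $U\le k\tau\delta$ with $k=6\sqrt{Z/(\tau\delta^2)}\ge1$, and the definition of $\psi$ gives
$$\psi(U)\le k\delta(\mathcal E+H\tau)\le6c_1\sqrt{Z/\tau}.$$
In both situations, iterating (7) over the round gives
$$W(\theta^{T_0})\le q^{T_0}W(\theta^0)-\big(\tfrac1{32}-Cc_1^2\big)Z+\tfrac C\mu(1-q^{T_0})(\delta^2\mathcal E^2+\nu^2).$$
Fix $c_1$ so that $Cc_1^2\le1/32$. Iterating over rounds proves (9).

*Case 2: $\mathcal E\ge c_1/2$.* Now (9) follows from (19), the comparisons in Lemma 3 and $\psi_0\le\frac32\delta$.

*Case 3: $\mathcal E<c_1/2<H\tau$.* Here $\alpha\le\tau/c_1$, so $\psi_0\le C\delta\mathcal E$. By Lemma 3, it suffices to prove
$$V(\theta^T)\le Cq^TV(\theta^0)+C\delta^2\mathcal E^2/\mu. \tag{20}$$

Suppose first that $\tau=\beta(T_0-1)$. For one round, put $Y=\beta\sum_{t<T_0}\mathbb E\|\nabla L(\theta_i^t)\|^2$. Use half of the negative term in (6) to obtain the factor $q$, then iterate and aggregate:
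$$V(\theta^{T_0})\le q^{T_0}V(\theta^0)-Y/32+20\tau\delta^2.$$
If $Y\ge640\tau\delta^2$, the round multiplies $V$ by at most $q^{T_0}$. Otherwise, $U_t\le\sqrt{\tau Y}+\tau\delta\le27\tau\delta$ throughout the round, and (8) gives
$$V(\theta^{T_0})\le q^{T_0}V(\theta^0)+C(1-q^{T_0})\delta^2\mathcal E^2/\mu.$$
This inequality therefore holds for every round, and (20) follows.

Suppose finally that $\tau=1/\mu$. Let $t_1\ge0$ be the first time with $q^{t_1}V(\theta^0)\le\delta^2/\mu$. For $t\le t_1$, we have $V(\theta^t)\le Cq^tV(\theta^0)$: this is trivial at $t=0$ and follows from (19) otherwise. For $t\ge t_1$, (19) gives
$$U_t^2\le\mathbb E\|\theta_i^t-\theta_L\|^2\le82\tau^2\delta^2.$$
Iterating (8) from $t_1$ proves (20). ∎

## Appendix E. Proof of Theorem 2

Put $\epsilon=\alpha\rho\bar\delta/\mu\le10^{-3}$, so that $\nu=0$. The set $\Omega=\{V\le41\bar\delta^2/\mu\}$ is compact and convex. By (6), it is invariant under each $\mathcal T_i$, and hence under $\Phi$. By (19), every orbit of $\Phi$ enters it.

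*Step 1: contraction.* For $x,x'\in\Omega$, let $h=x'-x$. Form $\bar A_i$ and $Q_i$ between these two points as in Appendix B. Then
$$\nabla G_i(x')-\nabla G_i(x)=\bar A_iQ_i\bar A_ih+(A_i(x')-\bar A_i)g_i(x')-(A_i(x)-\bar A_i)g_i(x).$$
The matrix $\bar A_iQ_i\bar A_i$ is symmetric with spectrum in $[\mu/4,H]$, so
$$\|\mathcal T_ix'-\mathcal T_ix\|\le\Big(1-\tfrac{\beta\mu}4+\tfrac{\beta\alpha\rho}2\big(\|g_i(x)\|+\|g_i(x')\|\big)\Big)\|h\|.$$
Let $\lambda=2\alpha\rho/\bar\delta$ and $\Gamma=\|\nabla L(x)\|^2+\|\nabla L(x')\|^2$. Since $\|g_i\|\le\|\nabla L\|^2/(4\bar\delta)+2\bar\delta$, the factor above is at most
$$1-\beta\mu/4+2\beta\mu\epsilon+\beta\lambda\Gamma/16.$$

A local step can thus expand distances, but only where it also decreases $V$. To use this, define
$$w(x,x')=1-\lambda\big(V(x)+V(x')\big),\qquad D(x,x')=\frac{\|x-x'\|}{w(x,x')}.$$
On $\Omega^2$, the function $w$ is concave and $1/2\le1-164\epsilon\le w\le1$. By (6),
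$$w^+:=w(\mathcal T_ix,\mathcal T_ix')\ge w+\beta\lambda\Gamma/8-40\beta\mu\epsilon.$$
Since $42\epsilon\le1/16\le w/8$, it follows that
$$\big(1-\beta\mu/4+2\beta\mu\epsilon+\beta\lambda\Gamma/16\big)w\le(1-\beta\mu/8)w^+.$$
Each local step therefore contracts $D$ by the factor $1-\beta\mu/8\le q$. Concavity of $w$ carries this through aggregation:
$$\|\Phi x-\Phi x'\|\le q^{T_0}D(x,x')\,\mathbb Ew(\mathcal T_i^{T_0}x,\mathcal T_i^{T_0}x')\le q^{T_0}D(x,x')\,w(\Phi x,\Phi x').$$
Consequently,
$$\|\Phi^nx-\Phi^nx'\|\le2q^{nT_0}\|x-x'\|\qquad(x,x'\in\Omega). \tag{21}$$
Every orbit is thus Cauchy, and all orbits converge to the same fixed point $\theta^\infty$.

If $T_0=1$ or $\tau=1/\mu$, then (9) already implies (11), because $\mathcal E\le\tau(\sigma+\rho\delta(\alpha+\tau))$. Assume from now on that $T_0\ge2$ and $\tau=\beta(T_0-1)$.

*Step 2: the gap at the fixed point.* Let $x=\theta^\infty$, $x_i^t=\mathcal T_i^tx$, $u_i^t=x_i^t-x$ and $g_i^t=g_i(x_i^t)$. Write $\operatorname{Avg}=T_0^{-1}\sum_{t<T_0}\mathbb E$.

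Since $\Phi x=x$, we have $\operatorname{Avg}\nabla G_i(x_i^t)=0$. Summing (6) and using convexity of $V$ gives $\operatorname{Avg}\|\nabla L(x_i^t)\|^2\le80\delta^2$. Hence
$$\operatorname{Avg}\|g_i^t\|^2\le100\delta^2,\qquad \mathbb E\|u_i^t\|^2\le200\tau^2\delta^2\quad(t<T_0). \tag{22}$$
By (13),
$$G_i(\theta^\star)\ge G_i(x_i^t)+\langle\nabla G_i(x_i^t),\theta^\star-x_i^t\rangle-\tfrac{\alpha\rho}2\|g_i^t\|\|\theta^\star-x_i^t\|^2.$$
Put $E_i^t=G_i(x)-G_i(x_i^t)+\langle\nabla G_i(x_i^t),u_i^t\rangle$. Averaging gives
$$W(x)\le\operatorname{Avg}\big[E_i^t+\alpha\rho\|g_i^t\|\|u_i^t\|^2\big]+10\alpha\rho\delta\|x-\theta^\star\|^2.$$
By Lemma 1, the last term is at most $160\epsilon W(x)\le W(x)/2$. We bound the remaining average in two ways.

First, on $\Omega$ we have $\|g_i\|\le11\sqrt{H/\mu}\,\bar\delta$, so $\alpha\rho\|g_i\|\le H$. The upper bound in (13) then gives $E_i^t\le H\|u_i^t\|^2$. By (22), $W(x)\le CH\tau^2\delta^2$.

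Second, the lower bound in (13) shows that a local step decreases $G_i$ by at most $\beta\|g_i\|^2$. By (22), $\operatorname{Avg}E_i^t\le C\tau\delta^2$. Also, $\alpha\rho\|u_i^t\|\le\alpha\rho\operatorname{diam}\Omega\le19\epsilon\le1$. Hence $W(x)\le C\tau\delta^2$.

Letting $T\to\infty$ in (9) gives the third bound in (10). Thus $W(\theta^\infty)\le C\mathcal F$.

*Step 3: the rate.* Let $M=V(\theta^0)+\delta^2/\mu$, which is at most $C(W(\theta^0)+\delta^2/\mu)$ by Lemma 3. Let $T_1\ge0$ be the first multiple of $T_0$ with $q^{T_1}M\le\bar\delta^2/\mu$. By (19), $\theta^{T_1}\in\Omega$.

For $T\le T_1$, we have $q^TM\ge\delta^2/(2\mu)$. Then (19) gives $V(\theta^T)+V(\theta^\infty)\le Cq^TM$, and so
$$\|\theta^T-\theta^\infty\|^2\le Cq^TM/\mu.$$
By (21), the same bound holds for $T\ge T_1$.

Finally, (17) with $v=z$ and step size $1/(2H)$ gives $\|z\|^2\le16HW$. Applying (4) at $\theta^\infty$ therefore yields
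$$W(\theta^T)\le CW(\theta^\infty)+CH\|\theta^T-\theta^\infty\|^2,$$
which proves (11). ∎

## Appendix F. Proof of Theorem 3

Assume $T_0\ge2$, since otherwise $\mathcal F=0$. The constants in this proof do not depend on $K$, which is taken sufficiently large. Define
$$H_\tau=\min\{H,1/\tau\},\qquad\Lambda=\sqrt{\mu H_\tau},\qquad\ell=(\alpha+\tau)\delta,\qquad R_0=\Lambda\ell/\mu.$$
Then $\mu\le\Lambda\le H_\tau$, $\ \ell\le R_0$, $\ \Lambda R_0=H_\tau\ell\le\frac32\delta$, and
$$\mathcal F=\frac{\tau^2\delta^2}{\mu}\min\{\Lambda,\sigma+\rho\ell\}^2.$$

*Step 1: the instances.* Let $p^0(u,v)$ be either $uv$ or the function $u^2/(2(1-v))$, which is convex for $v<1$. We extend it from a neighborhood of the origin using two auxiliary functions.

Let $\eta$ be a smooth radial cutoff, equal to $1$ for $\|w\|\le1/2$ and to $0$ for $\|w\|\ge3/4$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The function $\zeta(w)=\int_0^{\|w\|}t\chi(t)\,dt$ is convex and has Hessian $I$ for $\|w\|\ge1/2$. Set
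$$p=\eta p^0+\big(\sup\|\nabla^2(\eta p^0)\|\big)\zeta.$$
Then $p$ has bounded second and third derivatives and equals $p^0$ for $\|w\|\le1/4$. Moreover, $\nabla^2p\succeq\nabla^2p^0$ for $\|w\|\le1/2$, and $\nabla^2p\succeq0$ elsewhere.

Write $\theta=(x,y)$ and $a=H_\tau/K$. The two losses are $L_\pm(x,y)=F(\pm x,y)$, where $F=\mu\|\theta\|^2-\frac\delta2x+N$ and $N$ is chosen as follows.

- **Instance I**, used if $\sigma\ge\rho\ell$. Take $p^0=uv$, $s=\min\{\sigma,\Lambda\}/K^2$, $r=0$, $R=\delta/(Ks)$, and $N=\frac a2x^2+sR^2p(\theta/R)$.
- **Instance II**, used otherwise. Take $p^0=u^2/(2(1-v))$, $s=0$, $r=\min\{\rho,\Lambda/\ell\}/K^2$, $R=a/r$, and $N=aR^2p(\theta/R)$.

In both instances,
$$R\ge\tfrac23KR_0,\qquad s+r\ell\ge\frac{\min\{\Lambda,\sigma+\rho\ell\}}{2K^2}. \tag{23}$$

We now check the assumptions. Since $s^2\le a\mu$, $s\le a$ and $\mu\le H/K$, we have $\mu I\preceq\nabla^2F\preceq(CH/K)I$. The third derivative is bounded by $Cs/R\le C\sigma^2/(K^3\delta)\le\rho$ in Instance I, and by $Cr\le\rho$ in Instance II. The differences $L_\pm-L$ are, up to sign, the part of $F$ that is odd in $x$. This part has gradient norm at most $\delta/2+CsR\le\delta$ and Hessian norm at most $Cs\le\min\{\sigma,\Lambda\}$.

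*Step 2: localization.* By symmetry and uniqueness, $\theta^\star=(0,y^\star)$ and $\theta^\infty=(0,y^0)$. The minimizer of $L$ is the origin.

With Hessian dissimilarity $\min\{\sigma,\Lambda\}$, we have $\psi_0\le2\Lambda\ell$, so Lemma 3 gives $|y^\star|\le CR_0$. Theorem 2 and quadratic growth give $|y^0-y^\star|\le CR_0$.

Let $(x^t,y^t)=\mathcal T_+^t\theta^\infty$. For $t<T_0$, these points are within $C\tau\delta$ of $\theta^\infty$. This follows from (22) if $\tau=\beta(T_0-1)$, and from invariance of $\Omega$ if $\tau=1/\mu$. So these points and $\theta^\star$ lie in a box
$$\mathcal B=\{|x|\le C\tau\delta,\ |y|\le CR_0\}.$$
For $\|\theta\|\le CR_0$, (23) gives
$$F=\mu(x^2+y^2)-\tfrac\delta2x+sxy+\tfrac a2x^2\gamma,\qquad\gamma=(1-ry/a)^{-1}=1+O(1/K). \tag{24}$$
Thus
$$F_x=(2\mu+a\gamma)x+sy-\delta/2,\qquad F_y=2\mu y+sx+\tfrac r2x^2\gamma^2.$$
On $\mathcal B$, we get $\|\nabla F\|\le C\delta$ and $|sy|\le C\delta/K^2$. In particular, $\phi_+$ moves points of $\mathcal B$ by at most $CR_0$, so (24) also holds at their images.

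*Step 3: derivatives of $J=G_+$.* Put $\lambda=2\mu+2a$ and $b=s+r(x+\alpha\delta/2)$. We claim that on $\mathcal B\cap\{x\ge0\}$,
$$-J_x\ge\delta/4-\lambda x,\qquad J_{xy}\ge b/2,\qquad \mu/4\le J_{yy}(0,y)\le3\mu. \tag{25}$$
Since $\alpha\|\nabla^2F\|\le C/K$, (12) gives $\|\nabla J-\nabla F\|\le C\delta/K$. This proves the first claim.

For the others, let $(x',y')=\phi_+(\theta)$, $Q=\nabla^2F(\theta)$ and $Q'=\nabla^2F(x',y')$. Then
$$\nabla^2J=(I-\alpha Q)Q'(I-\alpha Q)-\alpha\nabla^3F(\theta)[\nabla F(x',y')].$$
We have $F_{xy}=s+rx\gamma^2$, and in Instance II, $x'=(1+O(1/K))x+\alpha\delta/2$. So in both instances $Q'_{12}=(1+O(1/K))b$ and $0\le Q_{12}\le2b$. Expanding the product shows that the $(1,2)$ entry of the first term is $(1+O(1/K))b$.

The second term vanishes in Instance I. In Instance II, its $(1,2)$ entry is
$$-\alpha r\gamma^2F_x(x',y')-\frac{2\alpha rx\gamma^3}{R}F_y(x',y')\ge-\frac{Cb}{K}.$$
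Here we used $F_x(x',y')\le\lambda x'$, $\ \alpha\lambda\le C/K$, $\ |F_y(x',y')|\le C\delta$ and $\alpha\delta/R\le C/K$. This proves the second claim.

At $x=0$, the $(2,2)$ entry of the second term vanishes, and that of the first is at least $\mu/4$. In Instance I, it is at most $2\mu$, because $Q'=Q$ and $Q(I-\alpha Q)^2\preceq Q$. In Instance II, $Q$ is diagonal, so the entry is at most $Q'_{22}\le2\mu+Cr^2\alpha^2\delta^2/a\le3\mu$. This proves (25).

*Step 4: displacement of the fixed point.* Starting from $x^0=0$, (25) gives $x^{t+1}\ge(1-\beta\lambda)x^t+\beta\delta/4$ by induction. Since $\beta\lambda\le1$ and $\lambda\le4/\tau$,
$$x^t\ge\frac\delta{32}\min\{\beta t,\tau\}\qquad(t<T_0).$$
Let $e_t=y^\star-y^t$. As $J(0,\cdot)=G(0,\cdot)$, we have $J_y(0,y^\star)=0$. Therefore
$$e_{t+1}=(1-\beta m_t)e_t+\beta k_t,$$
where $m_t\in[\mu/4,3\mu]$ and
$$k_t=\int_0^{x^t}J_{xy}(x,y^t)\,dx\ge\tfrac12x^t\big(s+\tfrac r2(x^t+\alpha\delta)\big)\ge0.$$
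The two nodes have equal $y$ coordinates, so $e_{T_0}=e_0$. Hence
$$e_0\Big(1-\prod_{t<T_0}(1-\beta m_t)\Big)=\beta\sum_{t<T_0}k_t\prod_{t<j<T_0}(1-\beta m_j).$$
The factor multiplying $e_0$ is positive and at most $\min\{1,3\mu\beta T_0\}\le6\mu\tau$.

On the right, keep the indices with $T_0-1-t\le\tau/(2\beta)$. There are at least $\tau/(2\beta)$ of them. For each, $\beta t\ge\tau/2$, so $k_t\ge c\tau\delta(s+r\ell)$, and the product is at least $e^{-3\mu\tau}\ge e^{-3}$.

We conclude that $e_0\ge c\tau\delta(s+r\ell)/\mu$. By Lemma 1 and (23), $W(\theta^\infty)\ge\mu e_0^2/16\ge c\mathcal F/K^4$. ∎

## Appendix G. Proof of Theorem 4

Let $\xi(w)=w_1\eta(\|w\|^2)$, where $\eta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1/4,\infty)$. The first three derivatives of $\xi$ have operator norms at most some $K\ge1$ that does not depend on $d$.

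Set $s=\min\{\sigma,\mu\}/K$ and $R=\alpha\delta s/(24\mu)$. For a unit vector $u$, define
$$b(\theta)=sR^2\xi(\theta/R-u),\qquad f(\theta)=\tfrac\delta2\theta_1+b(\theta),\qquad L_\pm=\mu\|\theta\|^2\pm f.$$
We have $\|\nabla b\|\le\delta/2$, $\ \|\nabla^2b\|\le\min\{\sigma,\mu\}$ and $\|\nabla^3b\|\le24K\mu/(\alpha\delta)$. Thus Assumptions 1–3 hold when $\alpha\rho\delta\ge24K\mu$.

Since $\phi_\pm=(1-2\alpha\mu)\theta\mp\alpha\nabla f$,
$$G=\mu(1-2\alpha\mu)^2\|\theta\|^2+\mu\alpha^2\|\nabla f\|^2-\tfrac{\alpha\delta}2\partial_1f+\tfrac12\big(b(\phi_+)-b(\phi_-)\big).$$
Let $G_0=(\mu\alpha^2-\alpha)\delta^2/4$, and note that $|b|\le\mu R^2$. Outside the closed ball $\mathcal B_u$ with center $Ru$ and radius $R/2$, we therefore have $G\ge G_0-\mu R^2$.

At the center, $\nabla f=(\delta/2+sR)e_1$. Using $\alpha\mu\le1/8$ and $sR\le\delta$,
$$G(Ru)\le G_0+2\mu R^2+2\mu\alpha^2\delta sR-\tfrac12\alpha\delta sR\le G_0-4\mu R^2.$$
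Hence $W\ge3\mu R^2=\alpha^2\delta^2s^2/(192\mu)$ outside $\mathcal B_u$.

Now draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. A fixed point $\theta$ can lie in $\mathcal B_u$ only if $\theta\ne0$ and $\langle u,\theta\rangle\ge\frac{\sqrt3}2\|\theta\|$. By Hoeffding's inequality, this has probability at most $e^{-3d/8}$.

Fix the algorithm's randomness and run it on the losses with $b=0$. With probability at least $1-(M+1)e^{-3d/8}$ over $u$, its queries and its output all avoid $\mathcal B_u$. On that event, its run on the actual losses is identical. Averaging over the algorithm's randomness shows that some fixed $u$ has the required property. ∎
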